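\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\gha}{\textsc{ME-GHA}\xspace}
\newcommand{\np}{\textsf{NP}\xspace}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\Oh}{\mathcal{O}}

\title{Graphical House Allocation with Binary Valuations:\\ Bounded Cutwidth Gives Bounded Envy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Minimum Envy Graphical House Allocation} (\gha), $n$ houses are assigned to $n$ agents on a social graph so as to minimize the total envy between neighbors. If all agents share one valuation with values in $[0,1]$, sorting the houses along an optimal layout gives envy at most the cutwidth. For non-identical binary valuations, Inamdar, Jain and Pandey (2026) showed that envy one suffices on graphs of maximum degree one, and asked for the complexity of the problem on paths and on disjoint edges.

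We show that on bounded-degree graphs the cutwidth guarantee holds, up to a constant factor, for \emph{arbitrary} binary valuations. Given a graph of maximum degree at most $\Delta$, where $\Delta\ge2$, and a layout of width $w$ and total edge length $\lambda$, we compute in polynomial time an allocation with envy at most $\min\{\Oh(\Delta^2\log\Delta)\,w,\ \Delta^{\Oh(\Delta)}\lambda/n\}$. Thus on paths, cycles and all graphs of bounded cutwidth, binary valuations never force more than a constant amount of envy. Without any degree bound, the worst binary instance on a graph is within a factor $\Oh(\log n)$ of the worst identical binary instance. We also answer both complexity questions. On a path, deciding whether a binary instance has an envy-free allocation is \np-complete. On disjoint edges, \gha is solvable in polynomial time, even for bi-valued valuations.
\end{abstract}

\section{Introduction}

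House allocation is the fair division problem in which every agent must receive exactly one indivisible item~\cite{SS74}. In its graphical version, the agents are the vertices of a social graph and compare their houses only with those of their neighbors~\cite{B19}. Since some envy may be unavoidable, Hosseini et al.~\cite{H23} proposed minimizing its total over all edges. This is the problem \textsc{Minimum Envy Graphical House Allocation} (\gha).

For identical valuations, the amount of unavoidable envy is controlled by the linear layouts of the graph. With evenly spaced values, the problem is exactly \textsc{Optimal Linear Arrangement}~\cite{H23}. With any common valuation in $[0,1]$, assigning the houses in sorted order along a layout gives envy at most the width of the layout~\cite[proof of Theorem~3.4]{H24}. On a path, for example, the total envy is at most one, regardless of the number of agents.

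When agents disagree, there is no sorted order to use. Inamdar, Jain and Pandey~\cite{IJP26} studied \gha in this setting. Along with parameterized and exponential-time algorithms, they proved that binary valuations always admit envy at most one if the graph has maximum degree one. As their main concrete open question, they asked whether \gha with binary or bi-valued valuations is polynomial-time solvable on paths or on disjoint edges.

Their guarantee suggests a broader question. Does a thin social graph keep envy small for all binary valuations, as it does for identical ones? Satisfying as many agents as possible does not achieve this. Consider a path on $2k$ agents in which agents $2i-1$ and $2i$ like only house $h_i$. Every welfare-maximizing allocation has envy $k$. To do better, contested houses must be given to distant agents who do not want them.

\subsection{Our results and contributions}

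Our main result answers the broader question for all graphs of bounded degree (Theorem~\ref{thm:main}). Given a binary instance of maximum degree at most $\Delta$, where $\Delta\ge2$, and a layout of width $w$ and length $\lambda$, a polynomial-time algorithm finds an allocation with envy at most
\[
\min\left\{\Oh(\Delta^2\log\Delta)\cdot w,\ \ \Delta^{\Oh(\Delta)}\cdot\frac{\lambda}{n}\right\}.
\]
There is no restriction on the number of house types, agent types or liked houses. By the first term, every binary instance on a graph of cutwidth $w\ge2$ admits envy $\Oh(w^3\log w)$, independently of $n$ (Corollary~\ref{cor:cw}). The second term gives a comparison on each individual graph. For bounded degree, no binary instance is worse, by more than a constant factor, than the identical instance with evenly spaced values in $[0,1]$ (Corollary~\ref{cor:ola}).

For graphs of unrestricted degree, we prove a simpler comparison that loses a logarithmic factor. The worst binary instance has optimal envy at most $4\log_2(n+1)$ times that of the worst identical binary instance (Theorem~\ref{thm:log}). In particular, a graph guarantees envy-freeness for all binary valuations if and only if it does so for all identical binary valuations.

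Finally, we settle the open question of~\cite{IJP26}, whose two cases have different answers. On paths, it is \np-complete to decide whether a binary instance has envy zero (Theorem~\ref{thm:path}). Hence, unless $\mathsf{P}=\np$, the constant additive error of our algorithm on paths cannot be replaced by any multiplicative guarantee. On disjoint edges, we characterize the bi-valued instances with at least six agents that have no envy-free allocation, and obtain an exact polynomial-time algorithm (Theorem~\ref{thm:edges} and Corollary~\ref{cor:edges}). Table~\ref{tab:summary} collects these results.

\subsection{Related work}

Beynier et al.~\cite{B19} showed that, for strict rankings, deciding local envy-freeness is \np-hard already on disjoint edges. Hosseini et al.~\cite{H23,H24} studied exact and approximation algorithms for \gha with identical valuations. Dhar et al.~\cite{D25} considered binary valuations on a social graph, with the objective of minimizing the number of envious agents. They solved the case of one liked house per agent and proved hardness on complete bipartite and cubic graphs. To our knowledge, no bound independent of $n$ was known for non-identical binary valuations on paths.

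Without a social graph, envy-freeness can be decided by removing contested houses with the help of Hall's theorem~\cite{GSV19}; see also~\cite{AS22}. For binary valuations, Madathil et al.~\cite{MMS24} reduce instances with $k$ agents to at most $2(k-1)$ houses. Lemma~\ref{lem:slack} below is the fact underlying such a reduction, and we do not claim it as new. The empty rectangles of Section~\ref{sec:main} are analogous to the bipartite holes used in the study of Hamilton cycles~\cite{MY17}.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Social graph} & \textbf{Valuations} & \textbf{Result}\\
\midrule
Bounded degree & binary & envy $\Oh(\mathrm{ola}(G)/n)$, hence $\Oh(\text{cutwidth})$\\
Cutwidth $w\ge2$ & binary & envy $\Oh(w^3\log w)$\\
Arbitrary & binary & envy within $\Oh(\log n)$ of the identical binary worst case\\
\midrule
Paths & binary & deciding envy zero is \np-complete\\
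Maximum degree one & bi-valued & optimum in polynomial time\\
\bottomrule
\end{tabular}
\caption{Summary of results. Here $\mathrm{ola}(G)$ is the cost of an optimal linear arrangement.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

An instance of \gha consists of a graph $G=(V,E)$ on $n$ agents, a set $H$ of $n$ houses, and valuations $\alpha_v\colon H\to\mathbb{Q}_{\ge0}$. An \emph{allocation} is a bijection $\pi\colon V\to H$. Its \emph{envy} is the sum of $\max\{\alpha_u(\pi(v))-\alpha_u(\pi(u)),0\}$ over all ordered pairs $(u,v)$ of adjacent agents.

\begin{definition}[Bi-valued and Binary Instances]
An instance is \emph{bi-valued} if each $\alpha_v$ takes values in a set $\{p_v,q_v\}$ with $p_v<q_v$. Agent $v$ \emph{likes} the houses in $A(v)=\alpha_v^{-1}(q_v)$, and its \emph{gap} is $q_v-p_v$. The instance is \emph{binary} if $p_v=0$ and $q_v=1$ for all $v$.
\end{definition}

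Thus $u$ envies a neighbor $v$ exactly when $\pi(u)\notin A(u)$ and $\pi(v)\in A(u)$. In a binary instance, each edge carries envy at most two. We write $A(X)=\bigcup_{v\in X}A(v)$. A \emph{sub-instance} $(X,Y)$ consists of agents $X$ and houses $Y$ with $|X|=|Y|$, on the graph $G[X]$. A house is \emph{safe} for $v$ in $G[X]$ if no neighbor of $v$ in $X$ likes it.

\begin{definition}[Layouts]
A \emph{layout} is a linear order of $V$. For $v\in V$, let $\cut(v)$ be the number of edges $xy$ with $x<v\le y$. The \emph{width} of the layout is $\max_v\cut(v)$. Its \emph{length} is $\sum_v\cut(v)$, which equals the total length of the edges. The minimum width is the \emph{cutwidth} of $G$, and the minimum length is denoted by $\mathrm{ola}(G)$.
\end{definition}

Unless stated otherwise, a \emph{matching} pairs agents with distinct houses that they like. Let $r(X,Y)$ be the maximum size of a matching between agents $X$ and houses $Y$. We use two standard facts from matching theory~\cite{LP86}. The first is the defect form of Hall's theorem: if every subset $F$ of one side of a bipartite graph has at least $|F|-\omega$ neighbors, then some matching misses at most $\omega$ vertices of that side. The second is the following form of K\H{o}nig's theorem.

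\begin{lemma}\label{lem:konig}
Given agents $X$ and houses $Y$, one can compute in polynomial time a partition $X=S\uplus U$ such that, with $D=A(U)\cap Y$:
\begin{enumerate}
\item $S$ can be matched into $Y\setminus D$;
\item $|S|+|D|=r(X,Y)$;
\item $U=\emptyset$ if $X$ can be matched into $Y$, and $|D|<|U|$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a maximum matching, and let $U$ consist of the agents reachable from unmatched agents by alternating paths. As there is no augmenting path, $D$ is exactly the set of houses matched to $U$. All unmatched agents lie in $U$, and the three properties follow.
\end{proof}

The next lemma uses the argument of~\cite{GSV19,AS22}. Its two-agent case is the three-house lemma of~\cite{IJP26}.

\begin{lemma}\label{lem:slack}
In a bi-valued instance, if $|Y|\ge2|X|-1$, then the agents of $X$ can be given distinct houses of $Y$, in polynomial time, so that none of them envies another.
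\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:konig} and match $S$ into $Y\setminus D$. If $U\neq\emptyset$, then $|Y|-r(X,Y)\ge|X|$ houses outside $D$ remain, and we serve $U$ from these. The agents of $S$ hold liked houses, and the agents of $U$ like no assigned house.
\end{proof}

\section{Binary versus Identical Valuations on Arbitrary Graphs}

For $1\le k\le n$, let $S_k$ be a set of $k$ agents with the fewest edges leaving it. Let $\beta(G)$ be the maximum of this number of edges over all $k$. Then $\beta(G)$ is precisely the largest optimal envy of an identical binary instance on $G$.

\begin{theorem}\label{thm:log}
Every binary instance on a graph $G$ has an allocation with envy at most $4\beta(G)\log_2(n+1)$.
\end{theorem}

\begin{proof}
We partition $V$ into groups $P_1,P_2,\dots$ such that
\[
|P_i|\le1+|P_1|+\dots+|P_{i-1}|.
\]
The groups are built in phases. Let $P\ne V$ be the union of the groups so far, and let $s=|P|$. Choose the largest $k$ with $|S_k\setminus P|\le s+1$, which exists since $k=s+1$ qualifies. Add the group $S_k\setminus P$. If $k=n$, we are done. Otherwise, also add $S_{k+1}\setminus(P\cup S_k)$. This is allowed because $k+1\le|P\cup S_k|+1$. By the maximality of $k$, the union now has at least $2s+2$ agents. So $s+2$ at least doubles in each phase except possibly the last, and there are at most $\log_2(n+1)$ phases.

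An edge between two groups leaves the set $S_k$ that defined the earlier group. Hence there are at most $2\beta(G)\log_2(n+1)$ such edges. Now serve the groups in reverse order. When $P_i$ is served, $|P_1|+\dots+|P_i|\ge2|P_i|-1$ houses remain, so Lemma~\ref{lem:slack} leaves no envy inside it.
\end{proof}

\section{A Polynomial-Time Algorithm with Envy Bounded by the Layout}\label{sec:main}

On a path, Theorem~\ref{thm:log} gives envy $\Oh(\log n)$, because it cuts the graph at every scale. The main result of this paper removes the dependence on $n$.

\begin{theorem}\label{thm:main}
There is a polynomial-time algorithm that, given a binary instance of maximum degree at most $\Delta$, where $\Delta\ge2$, and a layout of width $w$ and length $\lambda$, computes an allocation with envy at most
\[
\min\left\{\Oh(\Delta^2\log\Delta)\cdot w,\ \ \Delta^{\Oh(\Delta)}\cdot\lambda/n\right\}.
\]
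The hidden constants and the exponent of the running time are absolute.
\end{theorem}

\paragraph{Algorithmic idea.}
We ask whether a constant fraction of the agents all dislike the same constant fraction of the houses. If not, then the complement of a well-chosen short interval can be served without envy, and the leftover houses are almost unwanted inside the interval. If so, we use the commonly disliked houses as fillers and place as many other houses as possible where no neighbor likes them. The houses that cannot be placed in this way are liked in almost every neighborhood, and we recurse on them. The sub-instance may be arbitrarily small, but reaching it costs a number of cuts that depends only on $\Delta$. Each further round removes a neighbor from almost every remaining agent, so there are at most $\Delta+1$ rounds.

\paragraph{Notation.}
Fix the layout and a threshold $\omega\ge0$, to be chosen at the end. An agent $v$ is \emph{cheap} if $\cut(v)\le\omega$, and \emph{expensive} otherwise. Subsets of $V$ inherit the order. An \emph{interval} of $X$ is a set of consecutive agents of $X$. It is \emph{cheap} if its first agent is cheap or is first in $X$, and the agent following it in $X$, if any, is cheap. At most $2\omega$ edges of $G[X]$ leave a cheap interval. Put
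\[
\gamma=\frac1{6(\Delta+1)},\qquad \delta=\frac1{100(\Delta+1)^2}\le\frac1{900}.
\]

\begin{definition}[Empty Rectangle]
An \emph{empty rectangle} of a sub-instance $(X,Y)$ is a pair $T\subseteq X$, $Z\subseteq Y$ with $|T|,|Z|\ge\delta|X|$ and $A(T)\cap Z=\emptyset$.
\end{definition}

We first show how spare houses reduce the number of cuts.

\begin{lemma}\label{lem:halving}
Let $X\neq\emptyset$ contain at most $\sigma/4$ expensive agents, and let $|Y|=|X|+\sigma$. In polynomial time, one can serve $X$ from $Y$ with envy at most $5\omega\log_2\frac{|Y|}{\sigma+1}$ in $G[X]$.
\end{lemma}

\begin{proof}
Suppose that $y>\sigma$ houses are unused. If at most $\lceil y/2\rceil$ agents are unserved, finish with Lemma~\ref{lem:slack}. Otherwise, consider the integers $k$ with $y/4\le k\le\lceil y/2\rceil$. There are more than $y/4>\sigma/4$ of them, so for one of them the $(k+1)$-st unserved agent is cheap. Serve the first $k$ unserved agents by Lemma~\ref{lem:slack} and repeat. Their edges to later agents carry envy at most $2\omega$. Such a step leaves at most $3y/4$ and at least $\sigma+1$ houses, so there are at most $\log_{4/3}\frac{|Y|}{\sigma+1}$ steps.
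\end{proof}

\subsection{Finding an Allocation or an Empty Rectangle}

We begin with sub-instances in which every prefix has only a small matching.

\begin{lemma}\label{lem:sparse}
Let $(X,Y)$ be a sub-instance with $t$ agents, and let $X_s$ denote its first $s$ agents. Suppose that, for every $s\le t$, we have $r(X_s,Y)\le\gamma s$ and $X_s$ contains at most $\gamma s$ expensive agents. Then an allocation with envy at most $\Delta\omega$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
All neighborhoods are taken in $G[X]$. Apply Lemma~\ref{lem:konig} to each pair $X_s,Y$. We obtain sets $S_s\subseteq X_s$ and $D_s\subseteq Y$ with $|S_s|+|D_s|\le\gamma s$, such that no agent of $X_s\setminus S_s$ likes a house of $Y\setminus D_s$.

Let $B$ consist of $S_t$ and its neighbors. Then $|B|\le t/6$ and $|Y\setminus D_t|\ge(1-\gamma)t$. Serve $B$ from $Y\setminus D_t$ by Lemma~\ref{lem:slack}. The agents of $S_t$ now have no envy, and all other agents like only houses of $D_t$. It remains to place these houses.

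Let $F\subseteq D_t$ have size $f\ge1$. We claim that at least $f-\omega$ agents of $X\setminus B$ have a safe house in $F$. We have $3f\le t$, and $X_{3f}$ contains fewer than $f$ expensive agents. So there is an $s$ with $2f\le s<3f$ such that the $(s+1)$-st agent is cheap. As $|D_s|<f$, we can pick $h\in F\setminus D_s$.

Discard from $X_s$ the agents with a neighbor outside $X_s$; there are at most $\omega$ of them. Next, discard the agents of $S_s\cup(S_t\cap X_s)$ and their neighbors. The set $S_t\cap X_s$ can be matched into $Y$, so its size is at most $\gamma s$. Hence this second step discards at most $2\gamma s(\Delta+1)=s/3$ agents. At least $2s/3-\omega\ge f-\omega$ agents remain. Each lies outside $B$ and has all its neighbors in $X_s\setminus S_s$, so $h$ is safe for it. This proves the claim.

By the defect form of Hall's theorem, all but at most $\omega$ houses of $D_t$ can be given to distinct agents of $X\setminus B$ for whom they are safe. Complete the allocation arbitrarily. Only the holders of the other houses of $D_t$ can be envied, each by at most $\Delta$ agents.
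\end{proof}

\begin{lemma}\label{lem:dichotomy}
Let $(X,Y)$ be a sub-instance with $m\ge1/\delta$ agents, of which at most $\delta m$ are expensive. In polynomial time, one can find either an empty rectangle or an allocation with envy at most $(\Delta+4)\omega$.
\end{lemma}

\begin{proof}
Number the agents $1,\dots,m$ in layout order. Restrict all liked sets to $Y$ and all neighborhoods to $X$.

\medskip\noindent\textbf{Step 1: Remove small obstacles to matching.}
We maintain a set $W\subseteq X$ with $|A(W)|\le|W|<\delta m$, initially empty. Let $W^+$ consist of $W$ and its neighbors, so $|W^+|\le(\Delta+1)\delta m$. Define the \emph{acceptable} houses of an agent by
\[
A'(v)=\begin{cases}
Y\setminus A(W)&\text{if }v\in W,\\
A(v)\setminus A(W)&\text{if }v\in W^+\setminus W,\\
A(v)&\text{otherwise.}
\end{cases}
\]
There is no envy between two neighbors who both hold acceptable houses. Indeed, an agent outside $W$ then likes its own house, while the neighbor of an agent in $W$ holds a house outside $A(W)$. In Steps 1--4, all matchings use acceptable houses. A set of agents is \emph{matchable} if such a matching covers it.

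For every interval $I$ of $X$, including the empty one, apply Lemma~\ref{lem:konig} to $X\setminus I$ and $Y$, using $A'$. Suppose that some application returns a set $U$ with $0<|U|\le(1-2\delta)m$. Then $|A'(U)|<|U|$. An agent of $W$ accepts more than $(1-\delta)m$ houses, so $U\cap W=\emptyset$. The set $W'=W\cup U$ therefore satisfies
\[
|A(W')|\le|A(W)|+|A'(U)|\le|W'|\le(1-\delta)m.
\]
If $|W'|\ge\delta m$, return the empty rectangle $(W',Y\setminus A(W'))$. Otherwise, restart with $W'$ in place of $W$. There are at most $m$ restarts.

We may thus assume that every nonempty set $U$ returned has more than $(1-2\delta)m$ agents. In particular, $X\setminus I$ is matchable whenever $|I|\ge2\delta m$. We may also assume that $X$ is not matchable, since otherwise we have an envy-free allocation.

\medskip\noindent\textbf{Step 2: Define the candidate intervals.}
For each integer $b$ with $1\le b\le m/4$, let $e(b)>b$ be the least integer such that
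\[
C_b=X\setminus[b,e(b))
\]
is matchable. By Step 1, $e(b)\le b+\lceil2\delta m\rceil\le m/2$. Fix a matching $M_b$ that covers exactly the agents of $C_b$.

The set $C_b\cup\{e(b)-1\}$ is not matchable. Let $U$ be the set returned for it in Step 1. As $C_b$ is matchable, $U$ contains $e(b)-1$. Put
\[
K_b=U\setminus\{e(b)-1\}\subseteq C_b,\qquad R_b=Y\setminus A'(K_b).
\]
We have $|A'(K_b)|\le|U|-1=|K_b|$, and equality holds because $K_b$ is matchable. Thus $|R_b|\le2\delta m+1\le3\delta m$, and the following holds.
\begin{quote}
$(\ast)$ No agent of $K_b$ accepts a house of $R_b$. Every matching that covers $K_b$ sends all its other agents into $R_b$.
\end{quote}

\noindent\textbf{Step 3: Bound the union of the sets $R_b$.}
Write $R_{\le j}=R_1\cup\dots\cup R_j$. We claim that at most $|R_{\le j}|$ agents $v>m/2$ accept a house of $R_{\le j}$. For such an agent, take the least $b$ with $A'(v)\cap R_b\neq\emptyset$. Then $v\in C_b\setminus K_b$. By $(\ast)$ and the minimality of $b$, we get $M_b(v)\in R_b\setminus R_{\le b-1}$. So the map $v\mapsto M_b(v)$ is injective, which proves the claim.

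Suppose that $|R_{\le j}|\ge\delta m$ for some $j$, and take the least such $j$. Then $|R_{\le j}|\le4\delta m$. At least $m/2-4\delta m-|W^+|\ge\delta m$ agents outside $W^+$ accept no house of $R_{\le j}$. For these agents, accepting and liking coincide, so we return an empty rectangle. We may therefore assume that $R=\bigcup_bR_b$ has fewer than $\delta m$ houses.

\medskip\noindent\textbf{Step 4: Compare all candidates with one function.}
Let $\rho(v)$ be the maximum size of a matching between $[1,v]$ and $R$, with $\rho(0)=0$. The increments of $\rho$ are $0$ or $1$. We claim that, whenever $b+s\le e(b)$,
\begin{equation}\label{eq:rank}
P\subseteq[b,b+s)\text{ and }C_b\cup P\text{ is matchable}\quad\Longrightarrow\quad|P|\le\rho(b+s-1)-\rho(b-1).
\end{equation}
Let $M$ cover $C_b\cup P$, and let $N$ be a maximum matching between $[1,b)$ and $R$. Take the edges of $N$ at agents of $K_b$, and the edges of $M$ at all agents of $([1,b)\setminus K_b)\cup P$. By $(\ast)$, the former use houses of $R\setminus R_b$ and the latter use houses of $R_b$. Together they form a matching between $[1,b+s)$ and $R$ of size at least $|N|+|P|$. This proves~\eqref{eq:rank}.

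\medskip\noindent\textbf{Step 5: Choose the interval.}
Place one token on an agent $v$ for each of the following conditions that it satisfies: $\rho(v)>\rho(v-1)$; $v\in W^+$; $v$ is expensive. There are at most $(\Delta+3)\delta m$ tokens. Call $b$ \emph{crowded} if some interval $[b,b+s)$ of $X$ carries more than $\gamma s$ tokens.

We count crowded agents by the standard covering argument for the one-sided maximal inequality. Take the first crowded agent with a witnessing interval, then the first crowded agent beyond that interval, and so on. These intervals are disjoint and cover all crowded agents. Their total size is at most $(\Delta+3)\delta m/\gamma\le m/10$. So at least $m/4-1-m/10>\delta m$ agents $b\le m/4$ are not crowded. None of them carries a token, as $\gamma<1$.

These agents have distinct values $e(b)$. Indeed, suppose that $b<b'$ and $e(b)=e(b')$. Then $C_b\cup\{b\}\subseteq C_{b'}$ is matchable, and~\eqref{eq:rank} with $s=1$ puts a token on $b$. Hence we can choose an agent $b\le m/4$ that is not crowded and for which $e(b)$ is cheap. The interval $J=[b,e(b))$ is then cheap.

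Serve $C_b$ according to $M_b$, which creates no envy inside $C_b$. Let $L$ be the set of the $|J|$ unused houses. Consider a matching of liked houses between $[b,b+s)\subseteq J$ and $L$, and let $P$ be the set of its agents outside $W^+$. Its edges at $P$ extend $M_b$, so~\eqref{eq:rank} applies. Therefore $r([b,b+s),L)$ is at most the number of tokens on $[b,b+s)$, which is at most $\gamma s$. The tokens also bound the number of expensive agents there. So Lemma~\ref{lem:sparse} serves $J$ from $L$ with envy at most $\Delta\omega$. The edges leaving $J$ add at most $4\omega$.
\end{proof}

\subsection{Making Progress from an Empty Rectangle}

The following notion measures the progress of the recursion.

\begin{definition}[Good Agents]
An agent of a sub-instance $(X,Y)$ is \emph{$d$-good} if it is cheap and, for every choice of $d+1$ of its neighbors in $X$, fewer than $\delta|Y|/2$ houses of $Y$ are liked by none of the chosen neighbors.
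\end{definition}

Every cheap agent is vacuously $\Delta$-good. The algorithm never needs to test goodness.

\begin{lemma}\label{lem:reduce}
Let $d\ge0$ and $0<\varepsilon\le\delta^4$. Let $(X,Y)$ be a sub-instance with $m\ge1/\varepsilon$ agents, all but at most $\varepsilon m$ of which are $d$-good. Given an empty rectangle $(T,Z)$, one can compute in polynomial time a sub-instance $(J,Q)$ of $(X,Y)$ and an allocation of $Y\setminus Q$ to $X\setminus J$ with the following properties.
\begin{enumerate}
\item However $Q$ is allocated to $J$, the edges of $G[X]$ not contained in $J$ carry envy at most $(6+5\log_2(1/\varepsilon))\,\omega$.
\item If $d=0$, then $J=\emptyset$. If $d\ge1$, then all but at most $\delta^{-4}\varepsilon|J|$ agents of $(J,Q)$ are $(d-1)$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Obtain filler houses.}
Partition $X$ into cheap intervals as follows. While more than $\delta m/2$ agents remain, cut off the next $k$ agents, where $\delta m/4\le k\le\delta m/2$ and the following agent is cheap. Such a $k$ exists because there are at least $\delta m/4-1>\varepsilon m$ choices. We get at most $5/\delta$ intervals, so one of them, say $I$, satisfies
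\[
|I|\le\delta m/2,\qquad|I\cap T|\ge\delta^2m/5.
\]
Apply Lemma~\ref{lem:konig} to $I$ and $Z$, obtaining $I=S\uplus U$ and $D=A(U)\cap Z$. Match $S$ into $Z\setminus D$. Since $I\cap T\subseteq U$, the size $u=|U|$ is at least $\delta^2m/5$.

At least $|Z|-|I|\ge\delta m/2\ge u$ houses of $Z\setminus D$ remain unused, and no agent of $U$ likes any of them. In particular,
\begin{equation}\label{eq:degree}
\text{every $d$-good agent has at most $d$ neighbors in $U$.}
\end{equation}
Let $\sigma=\lceil4\varepsilon m\rceil$, so that $\sigma\le5\varepsilon m\le25\delta^2u\le u/4$. Set aside $u-\sigma$ of these unused houses as \emph{fillers}. Exactly $|X\setminus I|+\sigma$ other houses are available. Serve $X\setminus I$ from them by Lemma~\ref{lem:halving}, with envy at most $5\omega\log_2(1/\varepsilon)$. A set $L$ of $\sigma$ houses is left over.

\medskip\noindent\textbf{Step 2: Delete the houses that can be placed safely.}
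From now on, safety refers to $G[U]$. Start with $Q=L$. While some house of $Q$ is safe for at least $|Q|$ agents of $U$, delete it from $Q$. Let $q$ be the final size of $Q$. If $d=0$, then by~\eqref{eq:degree} at least $u-\varepsilon m\ge\sigma$ agents are isolated in $G[U]$. Every house is safe for them, so $q=0$.

\medskip\noindent\textbf{Step 3: Choose the next agents.}
If $q=0$, put $J=\emptyset$. Otherwise $d\ge1$, and each house of $Q$ is safe for fewer than $q$ agents. Hence at most $2q/\delta$ agents have $\delta q/2$ or more safe houses in $Q$. Call an agent of $U$ \emph{bad} if it is one of these, is expensive, or has more than $d$ neighbors in $U$. By~\eqref{eq:degree}, the number of bad agents is at most
\[
\frac{2q}{\delta}+\varepsilon m\le\frac{11\varepsilon m}{\delta}\le\frac{55\varepsilon u}{\delta^3}.
\]
There are $u-q+1\ge3u/4$ intervals of $U$ of size $q$. At most $2\varepsilon m\le u/4$ of them are not cheap, and each agent lies in at most $q$ of them. By averaging over the cheap ones, we find a cheap interval $J$ of $U$ of size $q$ with at most $110\varepsilon q/\delta^3\le\delta^{-4}\varepsilon q$ bad agents.

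Let $v\in J$ not be bad. Any $d$ neighbors of $v$ in $J$ are all of its neighbors in $U$. The houses of $Q$ liked by none of them are therefore safe for $v$, and there are fewer than $\delta q/2$ of these. So $v$ is $(d-1)$-good in $(J,Q)$, which proves the second property.

\medskip\noindent\textbf{Step 4: Serve $U\setminus J$.}
Process the deleted houses in reverse order of deletion. A house deleted when $|Q|=k$ is safe for at least $k$ agents of $U$. When we process it, only $k-1$ agents of $U$ are in $J$ or already served. So we can give it to an unserved agent of $U\setminus J$ for whom it is safe. The remaining $u-\sigma$ agents of $U\setminus J$ receive the fillers.

The agents of $S$ hold liked houses and have no envy. An agent of $U$ likes no house held by $S$, and no house held by a neighbor in $U\setminus J$. Thus the only envy inside $I$ is from $U$ towards $J$, and at most $2\omega$ of it comes from $U\setminus J$. The edges leaving $I$ carry at most $4\omega$. Adding the envy inside $X\setminus I$ gives the first property.
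\end{proof}

\subsection{The Algorithm and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon_d=\delta^{4(d+1)}$ for $0\le d\le\Delta$, and choose
\[
\omega=\min\left\{w,\ \frac{\lambda}{\varepsilon_\Delta n}\right\}.
\]
If $\omega=w$, no agent is expensive. Otherwise, Markov's inequality shows that at most $\varepsilon_\Delta n$ agents are expensive.

We run rounds $d=\Delta,\Delta-1,\dots,0$, starting with $(V,H)$ and stopping once all agents are served. Round $d$ receives a sub-instance with $m$ agents, all but at most $\varepsilon_dm$ of which are $d$-good. This holds in the first round, since every cheap agent is $\Delta$-good.

If $m<1/\varepsilon_d$, then no agent of the sub-instance is expensive. We finish by Lemma~\ref{lem:halving} with $\sigma=0$, at cost at most $5\omega\log_2(1/\varepsilon_d)$. Otherwise we apply Lemma~\ref{lem:dichotomy}. Either it finishes at cost at most $(\Delta+4)\omega$, or it returns an empty rectangle. In the latter case we apply Lemma~\ref{lem:reduce}. For $d=0$, this serves all remaining agents. For $d\ge1$, it gives a valid input for the next round, because $\delta^{-4}\varepsilon_d=\varepsilon_{d-1}$.

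There are at most $\Delta+1$ rounds, and $\log_2(1/\varepsilon_d)=\Oh(\Delta\log\Delta)$. The total envy is therefore $\Oh(\Delta^2\log\Delta)\,\omega$. As $1/\varepsilon_\Delta=\Delta^{\Oh(\Delta)}$, both bounds follow.

\medskip\noindent\textbf{Running time.}
We may assume $\Delta\le\max\{2,n\}$. Each round consists of polynomially many bipartite matching computations and scans over intervals, and all thresholds have polynomial bit length.
\end{proof}

A layout of width $w$ forces maximum degree at most $2w$. For fixed $w$, such a layout can be found in linear time whenever one exists~\cite{TSB05}. This gives the following.

\begin{corollary}\label{cor:cw}
Let $w\ge2$. Every binary instance on a graph of cutwidth at most $w$ has an allocation with envy $\Oh(w^3\log w)$, computable in polynomial time for fixed $w$. In particular, envy $\Oh(1)$ is achievable in polynomial time on paths, cycles and their disjoint unions.
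\end{corollary}

If all agents value the houses at $0,\frac1{n-1},\frac2{n-1},\dots,1$, then the optimal envy is $\mathrm{ola}(G)/(n-1)$. Applying Theorem~\ref{thm:main} to a layout of minimum length gives the following.

\begin{corollary}\label{cor:ola}
Let $G$ have $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. The optimal envy of every binary instance on $G$ is at most $\Delta^{\Oh(\Delta)}$ times the optimal envy on $G$ under the identical valuation with evenly spaced values from $0$ to $1$.
\end{corollary}

For bounded degree, the linear dependence on $w$ and on $\lambda/n$ is best possible. The $k\times k$ grid has a layout with $\lambda/n\le w=\Oh(k)$. If all agents like the same half of the houses, the optimal envy is its bisection width, which is $\Omega(k)$. Theorem~\ref{thm:main} also applies to bi-valued instances, with the bound multiplied by the largest gap.

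\section{Exact Complexity on Paths and Disjoint Edges}

\subsection{\gha on Paths}

By Corollary~\ref{cor:cw}, the optimum of a binary instance on a path is bounded by an absolute constant. It is nevertheless hard to compute.

\begin{theorem}\label{thm:path}
Deciding whether a binary instance on a path has an envy-free allocation is \np-complete.
\end{theorem}

\begin{proof}
Membership in \np is clear. We reduce from the \np-complete problem \textsc{Exact Cover by 3-Sets}~\cite{GJ79}. The input is a universe of $N=3q$ elements and three-element subsets $F_1,\dots,F_m$, where $m\ge q\ge1$. The question is whether $q$ of the subsets cover the universe.

\medskip\noindent\textbf{Construction.}
Let $M=4(N+m)$ and $k=(m-q)(4M-1)+N$. Create an \emph{element house} $z_x$ for each element $x$, and $(m-q)(4M-1)$ \emph{plain houses}. These $k$ houses are called \emph{valuable}.

For each set $F_j=\{x_1,x_2,x_3\}$, create a \emph{segment}, which is a path of agents numbered $0,\dots,4M$. Agents $0$ and $4M$ like nothing. For $i\in\{1,2,3\}$, agents $iM-1$ and $iM+1$ are \emph{guards}, who like all valuable houses except $z_{x_i}$. All other agents like all valuable houses.

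A \emph{wall} is a path of $k+1$ agents who like all valuable houses. Join the segments into one path, with a wall between consecutive segments and at both ends. Finally, add \emph{dummy} houses, liked by nobody, until there are as many houses as agents.

\medskip\noindent\textbf{Forward direction.}
Take an exact cover. In each of its $q$ segments, give $z_{x_i}$ to agent $iM$. In each other segment, give plain houses to agents $1,\dots,4M-1$. Everyone else receives a dummy. Each holder of a valuable house likes it. A dummy holder next to a valuable house either likes nothing or is a guard next to its excluded element house. Hence there is no envy.

\medskip\noindent\textbf{Backward direction.}
Take an envy-free allocation. If one agent of a wall held a valuable house, then all $k+1$ of them would, which is impossible. So walls hold dummies, and therefore so do agents $0$ and $4M$ of every segment.

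A \emph{run} is a maximal interval of agents holding valuable houses. Every run has the form $[a,c)$ within one segment, with $1\le a<c\le4M$. The agents $a-1$ and $c$ hold dummies and have no envy. Consequently:
\begin{itemize}
\item either $a=1$, or $a\in\{iM,iM+2\}$ and agent $a$ holds $z_{x_i}$, for some $i$;
\item either $c=4M$, or $c\in\{iM-1,iM+1\}$ and agent $c-1$ holds $z_{x_i}$, for some $i$.
\end{itemize}
Let $\bar a\in\{0,1,2\}$ and $\bar c\in\{-1,0,1\}$ be the residues of $a$ and $c$ modulo $M$. Put $\tau=\bar c-\bar a\in[-3,1]$, and let $\nu$ be the number of element houses in the run. Call the run \emph{central} if it consists of a single agent $iM$. That agent then holds $z_{x_i}$, and $\nu=\tau=1$.

Every other run has $\nu-\tau\ge1$. This is clear if $\tau<0$. If $\tau=0$, then $a=iM$ or $c=iM+1$ for some $i\in\{1,2,3\}$, so $\nu\ge1$. If $\tau=1$, then $a=iM$ and $c=i'M+1$ with $i<i'$, so $\nu\ge2$.

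Each run either equals $[1,4M)$ or contains an element house, so there are at most $N+m$ runs. Their sizes add up to $k$, and thus
\[
\sum\tau\equiv k\equiv N-(m-q)\pmod M.
\]
Both $\sum\tau$ and $N-(m-q)$ lie in $[-3(N+m),N]$, where the upper bound uses $\sum\tau\le\sum\nu=N$. This interval has length less than $M$, so the two numbers are equal. Hence $\sum(\nu-\tau)=m-q$, and at most $m-q$ runs are not central.

Each of those runs has at most $4M-1$ agents, and there are at most $N$ central runs. To reach the total $k$, there must be exactly $m-q$ runs equal to $[1,4M)$ and exactly $N$ central runs. The central runs hold all element houses and lie in the other $q$ segments. The corresponding $q$ sets cover the universe.
\end{proof}

\subsection{\gha on Disjoint Edges}

On three or more disjoint edges, parity is the only obstacle to envy-freeness. The four-agent example in~\cite[Section~3]{IJP26} shows that this fails for two edges.

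\begin{theorem}\label{thm:edges}
Consider a bi-valued instance whose graph is a perfect matching on $n\ge6$ agents. It has no envy-free allocation if and only if there is a set $B\subseteq H$ of odd size such that $A(u)=A(v)\in\{B,H\setminus B\}$ for every edge $uv$. In that case, the optimal envy is the smallest gap of an agent.
\end{theorem}

\begin{proof}
For each edge $e=uv$, choose a set $B_e$ with $A(u)\cap A(v)\subseteq B_e\subseteq A(u)\cup A(v)$. Two houses \emph{suit} $e$ if they lie on the same side of the bipartition $\{B_e,H\setminus B_e\}$. Such houses can be assigned to $u$ and $v$ without envy. If one of them is liked by exactly one endpoint, give it to that endpoint. Otherwise, either both endpoints like both houses, or neither likes either.

\medskip\noindent\textbf{Case 1: The sets can be chosen so that two edges $e,f$ have different bipartitions.}
Then $D=B_e\mathbin{\triangle}B_f$ is neither empty nor all of $H$. Reserve one house in $D$ and one outside it, and fix a third edge $g$. Any three houses contain a pair that suits a given edge. So we can serve all edges other than $e,f,g$ greedily, avoiding the reserved houses. Six houses remain.

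The \emph{type} of a house records its membership in $B_e$ and in $B_f$. We claim that four houses can be split into a pair that suits $e$ and a pair that suits $f$, unless
\begin{enumerate}
\item[(i)] they have four different types, or
\item[(ii)] they all lie on the same side of $D$.
\end{enumerate}
Suppose neither holds. Let $x,x'$ have the same type, and let $y,z$ be the other two houses. If $y,z$ suit $e$ or $f$, give $x,x'$ to the other edge. Otherwise, the types of $y$ and $z$ differ in both coordinates. So $y,z$ lie on one side of $D$, and $x,x'$ lie on the other. Then $x$ agrees with $y$ in one coordinate and $x'$ agrees with $z$ in the other, which proves the claim.

We now count the pairs among the six houses whose removal leads to (i) or (ii). Both sides of $D$ are represented among the six. If some type is absent, then no pair leads to (i), and at most five lead to (ii). If all four types occur, their multiplicities are $3,1,1,1$ or $2,2,1,1$. Then at most four pairs lead to (i). At most one leads to (ii), since each side of $D$ has at least two houses. In either case, at most five pairs are excluded.

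At least $\binom32+\binom32=6$ of the pairs suit $g$. Give $g$ one that is not excluded, and split the rest between $e$ and $f$. The allocation is envy-free.

\medskip\noindent\textbf{Case 2: All choices give all edges the same bipartition $\{B,H\setminus B\}$.}
If $A(u)\neq A(v)$ for an edge $e=uv$, we could move one house across $B_e$ and change its bipartition. So this case occurs exactly when $A(u)=A(v)\in\{B,H\setminus B\}$ for every edge. If $|B|$ is even, pair the houses within each side to get envy zero. If $|B|$ is odd, some edge must receive a house from each side, and one of its endpoints is envious. Give an agent of smallest gap a house it dislikes, give its neighbor a house from the other side, and pair the remaining houses within each side. This allocation is optimal.
\end{proof}

The proof is constructive. To distinguish the cases, start with any choice of the sets $B_e$; if all bipartitions coincide, change one of them when possible. If the graph has an isolated vertex, Lemma~\ref{lem:slack} serves the edges one at a time without envy, as shown in~\cite{IJP26}. Instances with fewer than six agents are solved by enumeration.

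\begin{corollary}\label{cor:edges}
\gha with bi-valued valuations can be solved in polynomial time on graphs of maximum degree at most one.
\end{corollary}

\section{Outlook}

On bounded-degree graphs, the layout bounds for identical valuations extend to all binary valuations at the cost of a constant factor, even though exact optimization is hard already on a path.

We have not determined whether the dependence on the degree in Theorem~\ref{thm:main} is necessary. Does every binary instance admit envy $\Oh(\mathrm{ola}(G)/n)$ with an absolute constant? More strongly, can the logarithm in Theorem~\ref{thm:log} be removed? Our constants are large and not optimized, and we know of no binary instance on a path whose optimum exceeds one. It would also be interesting to know whether bounded cutwidth gives bounded envy when each agent uses a fixed number of values in $[0,1]$.

\begin{thebibliography}{99}\small

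\bibitem{AS22} E.~Aigner-Horev and E.~Segal-Halevi. Envy-free matchings in bipartite graphs and their applications to fair division. \emph{Information Sciences}, 587, 2022. arXiv:1901.09527.

\bibitem{B19} A.~Beynier, Y.~Chevaleyre, L.~Gourv\`es, A.~Harutyunyan, J.~Lesca, N.~Maudet, and A.~Wilczynski. Local envy-freeness in house allocation problems. \emph{Autonomous Agents and Multi-Agent Systems}, 33:591--627, 2019.

\bibitem{D25} A.~Dhar, A.~Hota, P.~Dey, and S.~Kolay. Minimizing envy and maximizing happiness in graphical house allocation. arXiv:2505.00296, 2025.

\bibitem{GSV19} J.~Gan, W.~Suksompong, and A.~A. Voudouris. Envy-freeness in house allocation problems. \emph{Mathematical Social Sciences}, 101:104--106, 2019.

\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. W.~H. Freeman, 1979.

\bibitem{H24} H.~Hosseini, A.~McGregor, R.~Sengupta, R.~Vaish, and V.~Viswanathan. Tight approximations for graphical house allocation. In \emph{AAMAS}, 2024. Theorem numbering follows arXiv:2307.12482.

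\bibitem{H23} H.~Hosseini, J.~Payan, R.~Sengupta, R.~Vaish, and V.~Viswanathan. Graphical house allocation. In \emph{AAMAS}, 2023. arXiv:2301.01323.

\bibitem{IJP26} T.~Inamdar, P.~Jain, and P.~Pandey. Minimum envy graphical house allocation beyond identical valuations. arXiv:2601.15864, 2026.

\bibitem{LP86} L.~Lov\'asz and M.~D. Plummer. \emph{Matching Theory}. North-Holland, 1986.

\bibitem{MMS24} J.~Madathil, N.~Misra, and A.~Sethia. The cost and complexity of minimizing envy in house allocation. arXiv:2406.09744, 2024.

\bibitem{MY17} C.~McDiarmid and N.~Yolov. Hamilton cycles, minimum degree, and bipartite holes. \emph{Journal of Graph Theory}, 86(3), 2017.

\bibitem{SS74} L.~Shapley and H.~Scarf. On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1(1):23--37, 1974.

\bibitem{TSB05} D.~M. Thilikos, M.~Serna, and H.~L. Bodlaender. Cutwidth I: A linear time fixed parameter algorithm. \emph{Journal of Algorithms}, 56(1):1--24, 2005.

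\end{thebibliography}
\end{document}
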